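\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}

\title{Beyond the Null Space: The Capacity of Continual Learning\\ with Backward Knowledge Transfer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Orthogonal-projection methods for continual learning stop learning once $T$ old tasks of rank $r$ fill a layer of width $d$, that is, at load $Tr/d=1$. The method CUBER of Lin, Yang, Fan and Zhang lifts the protection of selected old tasks, layer by layer, so that the new task may improve them. Its analysis covers a single old task. With many old tasks, protecting one changes the update seen by all the others, and there may be no selection that improves every task it releases. We determine when such a selection exists, to first order, for random unrelated tasks in wide layers. For every depth $L$ there is a sharp and explicit threshold on the load. It equals $4.403\ldots$ for $L=1$ and grows as $(1+o(1))L\log_2L$. Correlation tests cannot reach it: every rule that only watches the current correlations and adds protection fails beyond load $(1+o(1))\sqrt{2\pi L\ln L}$. We then give a polynomial-time rule that protects a task according to its effect on the \emph{other} tasks. For large $L$, this rule improves every old task up to a fraction $4/e^2\approx0.54$ of the threshold.
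\end{abstract}

\section{Introduction}

A continual learner meets its tasks one after another and has to serve all of them with one network. Ideally, learning a new task also improves the old ones, which is called backward knowledge transfer. This is hardest when the network cannot grow and the old data are gone.

In that setting, a standard approach to continual learning (CL) is orthogonal projection \cite{zeng,saha}. The learner stores the input subspace of each old task in each layer, and removes these subspaces from later gradients. The old tasks are then safe, but the room for learning runs out: $T$ generic subspaces of dimension $r$ fill $\R^d$ when the \emph{load} $\alpha=Tr/d$ reaches $1$. Lin et al.\ \cite{cuber} proposed CUBER, which also stores one gradient per old task and sorts the old tasks into three regimes in each layer. Tasks in Regimes 1 and 2 stay protected. A task whose stored gradient is positively correlated with the new gradient may enter Regime 3, where its subspace is released. The supporting theory treats one old task.

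With several old tasks, the decisions interact. A task is tested against the raw gradient, but it receives the projected gradient, which depends on who else is protected. It can pass the test and still be harmed, and protecting it can in turn harm others. Choosing the regimes is therefore a constraint satisfaction problem. We ask: \emph{How many old tasks can a fixed network carry, if the regimes must be chosen so that each old task is either untouched or improved?}

We answer this for random unrelated tasks in a network with $L$ wide layers, measuring improvement by the stored gradients. Our contributions are 1) the exact capacity at every depth, 2) a limit on all rules based on correlation tests, and 3) an efficient rule that passes this limit. The capacity $\alpha_L^*$ is $4.403\ldots$ for one layer and is asymptotic to $L\log_2L$, so it grows faster than the number of parameters. Rules based on correlation tests fail above load $1/\Phi(-\sqrt{\ln L})\sim\sqrt{2\pi L\ln L}$, where $\Phi$ is the normal distribution function. One step of lookahead reaches $(4/e^2-o(1))L\log_2L$ in polynomial time, with the memory that CUBER already keeps. To our knowledge, these are the first capacity results for the selective release of task subspaces of rank above one.

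\section{Related work}

\textbf{Continual learning.~} Orthogonal-projection methods \cite{zeng,saha} protect every old task. Selective variants followed CUBER. Tiwari and Ji \cite{tiwari} use projection and alignment tests to choose old prompts for refinement. St\"ork \cite{stork} shares or protects directions according to a similarity gate, and reports the onset of a capacity floor at $Tr\approx d$. GEM \cite{gem} instead projects the new gradient onto the cone of directions that conflict with no old gradient. For one layer with one output and tasks of rank one, that projection is a choice of regimes, and the theorem of Wendel and Cover \cite{wendel,cover} gives capacity $2$. At higher rank the choice is no longer a convex problem, and we show that the threshold changes.

\textbf{Storage capacity.~} Our upper bound is a count in the style of sample compression \cite{lw}. Logarithmic gains from discrete internal choices also appear in the bounds of Mitchison and Durbin \cite{md} for multilayer networks. Xu et al.\ \cite{xu} predict by the replica method that variable selection raises the capacity of a perceptron. Our matching lower bound uses Slepian's inequality \cite{slepian} to pass to a model with independent energies, like that of Derrida \cite{derrida}. It then follows the second moment proof of the mutual covering lemma \cite{egvdm}.

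\textbf{Online steering.~} Addario-Berry and Maillard \cite{abm} determine what greedy search achieves on a tree with Gaussian increments, and our constant $4/e^2$ comes from an integral of the same kind. Brownian control governs online vector balancing \cite{fjln} and the online binary perceptron, for which Jo and Lee \cite{jolee} give a two-stage algorithm. Our algorithm also has two stages. It uses F\"ollmer's drift \cite{follmer}, and then an inverse-power potential in the manner of Bansal and Spencer \cite{bs}. What is new is the process to which these tools apply (Lemma~\ref{lem:cov}), and the resulting thresholds.

\section{How many old tasks could we improve at once?}

Consider $L$ layers with weights $w_l\in\R^{m\times d}$, and old tasks $j\in[T]$. For task $j$ and layer $l$, the memory holds an $r$-dimensional input subspace $S_l^j\subset\R^d$, with projector $P_l^j$, and a gradient $G_l^j=G_l^jP_l^j$. The gradient of the new task in layer $l$ is $U_l$. Inner products and norms of matrices are Frobenius.

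An \emph{assignment} consists of sets $F_1,\dots,F_L\subset[T]$. Task $j$ is \emph{protected} in layer $l$ if $j\in F_l$ (Regimes 1 and 2), and \emph{released} otherwise (Regime 3). Let $\Pi_l(F)$ project onto the orthogonal complement of $\sum_{j\in F}S_l^j$. With step sizes $\eta_l>0$ fixed in advance, the update is
\[
w_l\longleftarrow w_l-\eta_lU_l\Pi_l(F_l).
\]
We leave out the scaling matrices and the penalty term of CUBER in order to isolate the choice of regimes. The \emph{correlation} of task $j$ in layer $l$ and its total \emph{gain} are
\[
c_l^j(F)=\langle G_l^j,U_l\Pi_l(F)\rangle,\qquad C^j=\sum_l\eta_l\,c_l^j(F_l).
\]
Note that $c_l^j(F)=0$ for $j\in F$. We say that task $j$ is \emph{harmed} if $C^j<0$.

\begin{definition}[Valid Assignment]
An assignment is valid if its update is nonzero and $C^j>0$ for every task $j$ that is released in at least one layer.
\end{definition}

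The test of \cite{cuber}, with the threshold $\epsilon_2=0$ of its main experiments, looks at the sign of $c_l^j(\emptyset)$. Validity asks for positive correlation with the update that is actually made. If the stored gradients are current, a short step along a valid update lowers the new loss and the loss of every task released in some layer. It leaves the outputs on all other old tasks unchanged.

\begin{definition}[Unrelated Tasks]\label{def:model}
Fix a load $\alpha>1$, and let $n=T/\alpha>1$ and $d=\lfloor nr\rfloor$. The $U_l$ are deterministic matrices of norm one. Within each layer, the subspaces $S_l^j$ are independent and uniformly distributed; their dependence across layers is arbitrary. The stored gradients are $G_l^j=\sqrt n\,\Xi_l^jP_l^j$, where the $\Xi_l^j$ are standard Gaussian matrices, independent of each other and of the subspaces.
\end{definition}

All our results concern this model. The factor $\sqrt n$ only fixes the scale. A layer with $|F_l|\ge n$ is frozen, since then $\Pi_l(F_l)=0$ almost surely. For smaller sets put
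\[
q_k=1-k/n,\qquad y_l^j(F)=c_l^j(F)/q_{|F|}.
\]
Given the subspaces, the processes $y_l^j(\cdot)$ are centered Gaussian and independent over $(l,j)$. Their covariance has a simple limit.

\begin{lemma}\label{lem:cov}
Fix $L$, $\alpha$ and $q>0$, and let $r/T\to\infty$, with $T$ bounded or not. Then, in probability,
\[
\operatorname{Cov}\big(y_l^j(F),y_l^j(F')\mid\text{subspaces}\big)=\frac1{q_{|F\cap F'|}}+o(1),\qquad \|U_l\Pi_l(F)\|^2=q_{|F|}+o(1),
\]
uniformly over $l$, over sets with $q_{|F|},q_{|F'|}\ge q$, and over $j\notin F\cup F'$.
\end{lemma}

The proof is in Appendix A. Along a growing chain of sets, $y_l^j$ is thus a Brownian motion with clock $1/q_{|F|}$. On the other hand, two sets that nearly fill the layer and differ substantially give almost independent values. Each such set is then a fresh attempt at validity, which suggests that counting the sets gives the true threshold. Define
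\[
\psi_L(z)=\frac{(1+z)^L+z^L}{2},\qquad
\alpha_L^*=\min_{z>0:\ \psi_L(z)<1}\ \frac{L\ln z}{\ln\psi_L(z)}.
\]

\begin{theorem}\label{thm:cap}
For every fixed depth $L\ge1$ the following hold.

(1) If $\alpha>\alpha_L^*$, then for every rank and all step sizes, a valid assignment exists with probability at most $2^Le^{-cT}$, where $c=c(\alpha,L)>0$.

(2) If $1<\alpha<\alpha_L^*$ and the step sizes are equal, there is $q>0$ with the following property. As $T\to\infty$ and $r/T\to\infty$, with probability tending to one, some valid assignment has $\|U_l\Pi_l(F_l)\|^2\ge q$ in every layer.

Moreover, $\alpha_L^*=(1+o(1))L\log_2L$ as $L\to\infty$.
\end{theorem}

For one layer, $\alpha_1^*=4.403\ldots$ solves $\alpha^\alpha=(2\alpha-2)^{\alpha-1}$. Near this load, protecting the right $23\%$ of the old tasks makes the other $77\%$ improve. If positive correlation is required in each layer separately, the problem splits into $L$ copies of the case $L=1$, and the threshold stays at $4.403\ldots$ at every depth. The growth with depth comes from letting a gain in one layer pay for a loss in another. The proof of Theorem~\ref{thm:cap} is in Appendix B.

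We next ask how much of this capacity a correlation test can find. In \cite{cuber}, moving a task out of Regime 3 is called degenerating it.

\begin{definition}[Degeneration Rule]
A degeneration rule knows the subspaces and the new gradients, and starts with every $F_l$ empty. In each round it observes all correlations $c_l^j(F_l)$ at the current assignment. It then stops, or enlarges some of the sets. It may use its whole history and independent randomness.
\end{definition}

The initial selection of CUBER with $\epsilon_2=0$ is such a rule, whatever its threshold for sufficient projection. So is the natural repair, which tests again on the projected gradient until no released task fails. Below, an event holds \emph{in the wide limit} if its probability tends to one as first $r\to\infty$ and then $T\to\infty$. We write $\varphi=\Phi'$.

\begin{theorem}\label{thm:deg}
Fix $L$, $\alpha$ and $\varepsilon>0$. The following hold in the wide limit.

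(1) Suppose $\alpha>1/\Phi(-\sqrt{\ln L})$. Define $t,s>0$ by $\Phi(-t)=1/\alpha$ and $e^{-s^2/2}+\sqrt L\,e^{-t^2/2}=1$. For any degeneration rule and any step sizes, the update is zero or it harms at least $(\Phi(-s)-\varepsilon)T$ old tasks.

(2) Let $\Phi(-t')=1/(2\alpha)$. With equal step sizes, the rule $F_l=\{j:c_l^j(\emptyset)<-t'\}$ gives a nonzero update that harms at most $\big(2/(L\varphi(t')^2)+\varepsilon\big)T$ old tasks.
\end{theorem}

Since $\varphi(t)\sim\sqrt{2\ln\alpha}/\alpha$ for large $\alpha$, the two parts identify $\sqrt{L\ln L}$ as the scale at which correlation tests break down. Far below it, one round of testing harms a vanishing fraction of the old tasks. Far above it, every degeneration rule that moves at all harms at least about half of them, although valid assignments exist up to $L\log_2L$. The proof is in Appendix C.

\section{Continual learning with lookahead regime selection}

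When a degeneration rule protects a task, it removes one negative correlation, and the effect on all other tasks is noise. Our rule compares several candidates and chooses among these side effects. Let
\[
k=\lfloor(1-e^{-2})n\rfloor,\qquad b=\lfloor\alpha/25\rfloor,\qquad \sigma_u^2=\frac1{q_{u+1}}-\frac1{q_u}=\frac1{nq_uq_{u+1}}.
\]
Each layer receives $k$ protected tasks, one at a time. Write $y_l(F)=(y_l^j(F))_{j\in[T]}$.

\emph{Lookahead step:} The inputs are a layer $l$, weights $p\in\R^T$, and a set of eligible tasks. Take $b$ eligible tasks that have not yet been candidates in this layer. For each candidate $i$, form $\Delta(i)\in\R^T$ by
\[
\Delta^j(i)=y_l^j(F_l\cup\{i\})-y_l^j(F_l)\qquad\text{for } j\notin F_l\cup\{i\},
\]
and fill the other coordinates with independent $\cN(0,\sigma_{|F_l|}^2)$ variables. Add to $F_l$ the candidate that maximizes $\langle p,\Delta(i)\rangle$, and return its vector $\Delta$.

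\emph{Stage 1 (steering):} The first layers are divided into $K$ blocks of lengths $L_1,\dots,L_K$. Their weights make the running gain of a typical task imitate a Brownian motion conditioned to end above a margin $2\kappa$. This serves all but a small fraction of the tasks.

\emph{Stage 2 (repair):} The remaining $L'$ layers take small steps. They make up the deficits of the remaining tasks in equal instalments, while a barrier keeps all other tasks positive.

Algorithm~\ref{alg} gives the details. Its constants $\kappa,\nu,L_t$ and its functions $f_t$ are fixed in Appendix D, and do not depend on $T$, $r$ or the data. It reports failure if it runs out of candidates or if some $x_j$ becomes nonpositive.

\begin{algorithm}[ht]
\caption{Lookahead regime selection}\label{alg}
\begin{algorithmic}[1]
\State Set $F_l=\emptyset$ for all $l$;
\For{$t=1,\dots,K$}
\State Let $p$ be the unit vector proportional to $\big(f_t(Z_1^j,\dots,Z_{t-1}^j)\big)_{j\in[T]}$;
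\For{each layer $l$ of block $t$}
\State Set $\eta_l=e^{-1}(KL_t)^{-1/2}$;
\State Make $k$ lookahead steps; a task is eligible if no earlier layer protects it;
\State Set $g_l=\sqrt{q_k}\,\big(y_l(\emptyset)+\text{sum of the $k$ returned vectors}\big)$;
\State Replace the component of $g_l$ along $p$ by a fresh $\cN(0,1)$ variable;
\EndFor
\State Set $Z_t=L_t^{-1/2}\sum_{l\in\text{block }t}g_l$;
\EndFor
\State Set $\eta_l=\eta:=\nu/\sqrt{L'}$ in the remaining layers, and $N=L'k$;
\State Set $D=\big(\kappa\one-\sum_{l=1}^L\eta_ly_l(F_l)\big)_+$ and $x=\kappa\one$;
\For{each remaining layer $l$, $k$ times}
\State Set $A=[T]\setminus F_l$ and $p_j=4\kappa^4T^{-1}x_j^{-5}\,1[j\in A]$;
\State Make one lookahead step; task $i$ is eligible if $D_i=0$ and $y_l^i(F_l)\le-1$;
\State Set $x_j\leftarrow x_j+\eta\Delta^j-D_j/N$ for $j\in A$;
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
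Fix $0<\lambda<4/e^2$. Let $L\ge L_0(\lambda)$ and $\alpha=\lambda L\log_2L$. In the wide limit, Algorithm~\ref{alg} returns an assignment with $C^j>0$ for every old task, and with $\|U_l\Pi_l(F_l)\|^2=e^{-2}+o(1)$ in every layer. It runs in polynomial time and computes at most $T$ projected gradients per layer.
\end{theorem}

The constant reflects a trade-off. Protecting more tasks gives more choices, but leaves less of the gradient. If a fraction $q$ of its squared norm is left, the ratio of steering to noise in a layer is proportional to $\sqrt q\ln(1/q)$. This is largest at $q=e^{-2}$, where its square is $4/e^2$. The proof of Theorem~\ref{thm:alg} is in Appendix D.

\section{Numerical comparison}

Table~\ref{tab} evaluates our formulas; we ran no experiments. The gap between correlation tests and the best assignment is already present for one layer. Theorem~\ref{thm:alg} is asymptotic in $L$, so it gives no entries at small depth.

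\begin{table}[ht]
\centering
\caption{The load $Tr/d$ up to which a valid assignment is obtained.}\label{tab}
\begin{tabular}{lccccc}
\toprule
Selection & $L=1$ & $L=2$ & $L=5$ & $L=18$ & $L\to\infty$\\
\midrule
Protect every task & 1 & 1 & 1 & 1 & 1\\
Degeneration rules (upper bound) & 2 & 4.94 & 9.78 & 22.4 & $\sqrt{2\pi L\ln L}$\\
Algorithm~\ref{alg} (lower bound) & -- & -- & -- & -- & $(4/e^2)L\log_2L$\\
Best assignment (exact) & 4.40 & 9.30 & 32.1 & 157 & $L\log_2L$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

We found the exact load up to which the regimes of CUBER can be chosen so that every old task is untouched or improved. Correlation tests stop near the square root of this load. In deep networks, one step of lookahead recovers more than half of it.

\textbf{Impact and limitations.~} The tasks in our model share no knowledge. First-order improvement of all old tasks can therefore come from selection alone, and is not by itself evidence that tasks are related. This does not explain the experiments of \cite{cuber}, whose sufficient projection test would release none of our tasks when $T$ is large. We study one update through the stored gradients, and make no claim about test accuracy or whole training runs. The layers are wide and their stored gradients are conditionally independent, which trained networks need not satisfy. The capacity is that of protect-or-release updates; an update that may add multiples of the stored gradients, as in \cite{gem}, is not bound by it. We do not know whether an efficient rule can beat the constant $4/e^2$.

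\appendix
\section*{Appendix}

Throughout, $h$ is the binary entropy in nats, $x_+=\max(x,0)$ and $x_-=\max(-x,0)$. For $\delta\le1/2$, at most $e^{h(\delta)T}$ subsets of $[T]$ have size at most $\delta T$.

\section{Proof of Lemma~\ref{lem:cov}}

Let $P$ project onto a uniform $a$-dimensional subspace of an $a'$-dimensional space, and let $x,x'$ be fixed vectors of that space with norm at most one. The Johnson--Lindenstrauss bound \cite{dg}, applied to $x+x'$ and $x-x'$, gives
\begin{equation}\label{eq:jl}
\Pr\Big(\Big|\frac{a'}a\langle x,Px'\rangle-\langle x,x'\rangle\Big|>\varepsilon\Big)\le4e^{-c\varepsilon^2a}\qquad(0<\varepsilon<1),
\end{equation}
with an absolute constant $c>0$. Drop the layer index, fix a unit vector $u$, and put $J=F\cap F'$. The projector $P^j$ is independent of $(\Pi(F),\Pi(F'))$. Given the subspaces indexed by $F'$, the range of $\Pi(F)$ is uniform inside that of $\Pi(J)$. Three applications of \eqref{eq:jl} give
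\[
n\langle\Pi(F)u,P^j\Pi(F')u\rangle\approx\langle\Pi(F)u,\Pi(F')u\rangle\approx\frac{q_{|F|}}{q_{|J|}}\|\Pi(F')u\|^2,\qquad\|\Pi(F')u\|^2\approx q_{|F'|}.
\]
Each error is at most $\varepsilon+o(1)$, except with probability $4e^{-c\varepsilon^2(qr-1)}$. Take a union bound over $l,j,F,F'$ and the right singular vectors $u$ of $U_l$. There are at most $LT4^Td=e^{o(r)}$ choices. Finally, the conditional covariance of $c^j(F)$ and $c^j(F')$ is $n\operatorname{tr}(U\Pi(F)P^j\Pi(F')U^\top)$. It is a convex combination of the leftmost expression over these singular vectors, and likewise for $\|U\Pi(F)\|^2$. \qed

\medskip
\textbf{The ideal model.~} We record the form of the limit used in Appendices C and D. For integers $0\le a<n$, let $\tau_a=\int_0^\infty e^{-s}(e^{s/n}-1)^a\,ds\in(0,\infty)$. With independent standard Gaussian vectors $\xi_{l,A}\in\R^T$, define
\[
Y_l(F)=\sum_{A\subset F}\sqrt{\tau_{|A|}}\;\xi_{l,A}\qquad(|F|<n).
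\]
By the binomial theorem, $\E\,Y_l^j(F)Y_l^j(F')=\int_0^\infty e^{-s}e^{s|F\cap F'|/n}ds=1/q_{|F\cap F'|}$. This covariance is nonsingular, because the map from $\xi$ to $Y$ is triangular. Now fix $T$ and let $r\to\infty$. By Lemma~\ref{lem:cov}, the law of $(y_l^j(F))_{j\notin F}$ given the subspaces converges in total variation, in probability, to that of $(Y_l^j(F))_{j\notin F}$. To prove a statement in the wide limit, we may therefore assume that
\[
y_l^j(F)=Y_l^j(F)\,1[j\notin F],\qquad\text{with $Y$ independent of the subspaces.}
\]

Suppose that $Y_l$ has been evaluated at some adaptively chosen sets, including $F$, and that $i$ lies in none of them. The increment $Y_l(F\cup\{i\})-Y_l(F)$ involves only the $\xi_{l,A}$ with $i\in A\subset F\cup\{i\}$, and none of these has been used. Hence
\begin{equation}\label{eq:fresh}
Y_l(F\cup\{i\})-Y_l(F)\sim\cN(0,\sigma_{|F|}^2I_T),
\end{equation}
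independently of the past and independently for different such $i$.

\section{Proof of Theorem~\ref{thm:cap}}

(1) Call a layer live if $|F_l|<n$. A valid assignment has a live layer, and the other layers contribute nothing. Fix a set of $\ell\ge1$ live layers and their sets $F_l$. Every task outside the intersection of these sets must have positive gain. Given the subspaces, the gains are independent and symmetric, so this has probability at most $2^{-(T-|\bigcap F_l|)}$. For $0<z<1$, the sum of this bound over the choices of the sets is at most
\[
z^{-\ell n}\sum_{F_1,\dots,F_\ell\subset[T]}z^{\sum|F_l|}\,2^{-(T-|\bigcap F_l|)}=\big(z^{-\ell/\alpha}\psi_\ell(z)\big)^T\le\big(z^{-L/\alpha}\psi_L(z)\big)^T.
\]
The equality holds because the sum factors over tasks. The inequality holds because $2\psi_{\ell+1}(z)-2\psi_\ell(z)=z(1+z)^\ell-z^\ell(1-z)>0$. At the minimizer $z<1$ in the definition of $\alpha_L^*$, the right side equals $z^{LT(1/\alpha_L^*-1/\alpha)}$. There are fewer than $2^L$ sets of live layers, which proves (1).

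\medskip
(2) We first solve a comparison problem with independent variables, and then transfer the result.

\emph{Step 1: a target law for one task.} A pattern $s\in\{0,1\}^L$ records the layers that protect a task. For $\beta\in(0,1)$ let
\[
\pi(s)=2^{-1[s\ne\one]}z^{|s|}/\psi_L(z),
\]
where $z=z(\beta)\in(0,\infty)$ is the unique value with $\E_\pi|s|=L\beta$. Under a law $\QQ$, let $\zeta,\xi_1,\dots,\xi_L$ be standard normal and $s_1,\dots,s_L$ be Bernoulli$(\beta)$, all independent. For $\rho\in[0,1)$ and $s\neq\one$, put
\begin{equation}\label{eq:X}
X=\sqrt\rho\,\zeta+\sqrt{\frac{1-\rho}{L-|s|}}\sum_{l:\,s_l=0}\xi_l.
\end{equation}
Under a second law $\PP$, let $\zeta\sim\cN(0,1)$ and $s\sim\pi$ be independent. Given them, let $\xi$ be standard Gaussian, conditioned on $X>0$ when $s\ne\one$. That event has conditional probability $\chi=\Phi(\zeta\sqrt{\rho/(1-\rho)})$. With $\Lambda=d\PP/d\QQ$, direct calculation gives
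\[
\cD:=\E_\PP\ln\Lambda=Lh(\beta)-\ln\big(z^{-L\beta}\psi_L(z)\big)-(1-\pi(\one))\,\E\ln(2\chi).
\]
At $\beta=1/\alpha$ we have $z^{-L\beta}\psi_L(z)>1$ for every $z>0$. If $\psi_L(z)<1$, this follows from $\alpha<\alpha_L^*$. If $z<1\le\psi_L(z)$, it is immediate. If $z\ge1$, it follows from $\psi_L(z)>z^L$. The last term of $\cD$ vanishes as $\rho\to0$. By continuity we can choose small $\rho,\delta>0$, then $\beta$ slightly below $1/\alpha$, and then $R',R$, so that
\begin{equation}\label{eq:choice}
\cD/L<R'<R<h(\beta)-2h(\delta),\qquad 0<1-\alpha\beta<\alpha\delta\rho/3.
\end{equation}

For $S\subset[L]$, let $\Lambda_S$ be the likelihood ratio of the marginal $(\zeta,(s_l,\xi_l)_{l\in S})$. By symmetry, $\cD_{|S|}=\E_\PP\ln\Lambda_S$ depends only on $|S|$, and $\cD_0=0$. By the chain rule, $\cD_{i+1}-\cD_i$ is the expected divergence of the conditional law of one layer, given $\zeta$ and $i$ other layers, from its law under $\QQ$. By convexity of the divergence, this is nondecreasing in $i$. Hence
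\begin{equation}\label{eq:sub}
\cD_i\le i\cD/L<iR'\qquad(1\le i\le L).
\end{equation}

\emph{Step 2: the comparison problem.} Let $k=\lfloor\beta T\rfloor$ and $M=\lceil e^{RT}\rceil$. For each layer, draw a list of $M$ sets with independent Bernoulli$(\beta)$ membership, independently of the tasks. Attach independent standard normals $\zeta^j$ to the tasks, and $\xi^j_{l,i}$ to task $j$ and the $i$th set of list $l$. A tuple $a\in[M]^L$ selects an assignment. For each task it also selects a sample $(\zeta^j,s^j,\xi^j)$ with law $\QQ$, and hence a value $X^j(a)$ by \eqref{eq:X}.

Call an entry $F$ of a list \emph{good} if $|F|=k$ and $|F\setminus F'|\ge\delta T$ for every other entry $F'$ of size $k$ in that list. A tuple is good if all its entries are. We claim that, with probability tending to one, some good tuple has $X^j(a)>0$ for every task that it releases.

Let $\Lambda_S(a)$ be the product of $\Lambda_S$ over the $T$ samples of $a$, and put
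\[
W(a)=\Lambda_{[L]}(a)\;1\big[\text{all sets of $a$ have size $k$, and }\Lambda_S(a)\le e^{|S|R'T}\text{ for all }S\ne\emptyset\big].
\]
Let $p_T$ be the probability under $\pi^{\otimes T}$ that all $L$ sizes equal $k$. Rounding the numbers $T\pi(s)$ and flipping $O(1)$ bits gives pattern counts $T\pi(s)+O(1)$ with exactly these sizes. So $p_T\ge T^{-O(1)}$ by Stirling's formula. For small $\theta>0$ we have $\E_\PP\Lambda_S^\theta\le\E_\QQ\Lambda^{1+\theta}=O(\E\chi^{-\theta})<\infty$. Chernoff's bound and \eqref{eq:sub} then give $\E W(a)=p_T-O(e^{-cT})=(1-o(1))p_T$.

If $a$ and $a'$ differ in every coordinate, then $W(a)$ and $W(a')$ are independent given $(\zeta^j)_j$. Each has conditional mean at most $p_T$, because $s$ and $\zeta$ are independent under $\PP$. So $\E W(a)W(a')\le p_T^2$. If they agree exactly on $S\ne\emptyset$, integrating out the other entries of $a'$ gives
\[
\E W(a)W(a')\le\E W(a)\Lambda_S(a)\le e^{|S|R'T}.
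\]
Such pairs form a fraction at most $e^{-|S|RT}$ of all pairs. By Chebyshev's inequality, the average $\overline W$ of $W$ over all tuples satisfies $\overline W/p_T\to1$ in probability.

Given the data of a tuple whose sets have size $k$, the probability that it is not good is at most $LMe^{2h(\delta)T}\beta^k(1-\beta)^{T-k}$. This tends to zero by \eqref{eq:choice}. The tuples that are not good thus contribute $o(p_T)$ to $\E\overline W$. So, with probability tending to one, some good tuple has $W(a)>0$, which proves the claim.

\emph{Step 3: comparison.} Condition on the lists, and on subspaces for which the errors in Lemma~\ref{lem:cov}, with $q=1-\alpha\beta$, are at most $\varepsilon$. For distinct good entries of one list we have $q_{|F\cap F'|}\ge\delta T/n=\alpha\delta$. Hence $q_k/q_{|F\cap F'|}\le\rho/2$ for large $T$, by \eqref{eq:choice}.

For a good tuple $a$ that releases $j$ somewhere, let $\widehat C^j(a)$ be the gain of $j$, scaled to unit variance. Take two such tuples, in which $j$ has patterns $s$ and $s'$, and put
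\[
\omega=\frac{\#\{l:a_l=a_l',\ s_l=0\}}{\sqrt{(L-|s|)(L-|s'|)}}.
\]
Then
\[
\E X^j(a)X^j(a')=\omega+\rho(1-\omega),\qquad\E\widehat C^j(a)\widehat C^j(a')\le\omega+\tfrac\rho2(1-\omega)+O(\varepsilon).
\]
Since $\omega$ takes finitely many values in $[0,1]$, the second covariance is at most the first when $\varepsilon$ is small. For $\omega=1$ this is trivial.

Slepian's inequality \cite{slepian} states that, among centered Gaussian vectors with equal variances, lowering the covariances can only raise the probability that the maximum exceeds a given level. So for every family $\mathcal A$ of good tuples that release $j$,
\[
\Pr\Big(\max_{a\in\mathcal A}\widehat C^j(a)>0\Big)\ge\Pr\Big(\max_{a\in\mathcal A}X^j(a)>0\Big).
\]
Both arrays are independent over $j$. Replace $X^j$ by $\widehat C^j$ for one task at a time. At each replacement, condition on the other tasks, and let $\mathcal A$ be the good tuples that meet their constraints. If one of these tuples protects $j$ in all layers, a solution exists before and after the replacement. Otherwise the last display applies. The probability that a solution exists never decreases, so by Step 2 it tends to one for the true gains. Lemma~\ref{lem:cov} gives $\|U_l\Pi_l(F_l)\|^2\ge(1-\alpha\beta)/2$, which completes (2).

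\medskip
Finally, $\psi_L(z)<1$ forces $z<1/L$, and always $\psi_L(z)>1/2$. So $\alpha_L^*\ge L\log_2L$. The choice $z=1/(L\ln L)$ gives $\alpha_L^*\le(1+o(1))L\log_2L$. \qed

\section{Proof of Theorem~\ref{thm:deg}}

We work in the ideal model.

(1) Condition on the subspaces and on the randomness of the rule. We may assume that the rule adds one task at a time and sees the whole vectors $Y_l(F_l)$, since this only gives it more information. After it stops, extend each chain of sets arbitrarily to the largest size below $n$. Let $Y_{l,k}$ be the value at the set of size $k$ in chain $l$.

Each increment $Y_{l,k+1}-Y_{l,k}$ is revealed exactly once, in an order determined by the past. By \eqref{eq:fresh}, its conditional law at that moment is $\cN(0,\sigma_k^2I_T)$. So these increments and the initial vectors are mutually independent.

Fix a nonempty set of live layers and sizes $k_l<n$ for them. The vectors $Z_l=\sqrt{q_{k_l}}\,Y_{l,k_l}$ are independent and standard Gaussian. Let $a_l\propto\eta_l\sqrt{q_{k_l}}$ with $\sum a_l^2=1$, and put $Z=\sum a_lZ_l$. For a standard Gaussian vector $g$ and a constant $u$, Gaussian concentration gives
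\[
\frac1T\sum_j(g^j+u)_-=\varphi(u)-u\Phi(-u)+O(T^{-1/4}),
\]
except with probability $2e^{-\sqrt T/2}$. There are at most $(T+2)^L$ choices of live layers and sizes. So, with probability tending to one, this holds for all choices, for $g\in\{Z,Z_l\}$ and $u\in\{0,s,t\}$. In particular it holds for the choice at which the rule stops, unless no layer is live and the update is zero.

The gain $C^j$ is a positive multiple of $Z^j-\sum_la_lZ_l^j1[j\in F_l]$. Let $H$ be the set of harmed tasks. For $j\notin H$ we get $(Z^j)_-\le\sum_la_l(Z_l^j)_-1[j\in F_l]$. Using $x_-\le u+(x+u)_-$ for $u\ge0$,
\[
\sum_j(Z^j)_-\le s|H|+\sum_j(Z^j+s)_-+\sum_la_l\Big(t|F_l|+\sum_j(Z_l^j+t)_-\Big).
\]
Divide by $T$, and use $|F_l|<T\Phi(-t)$ and $\sum a_l\le\sqrt L$. This gives
\[
\varphi(0)\le s\big(|H|/T-\Phi(-s)\big)+\varphi(s)+\sqrt L\,\varphi(t)+o(1).
\]
By the definition of $s$, we have $\varphi(s)+\sqrt L\varphi(t)=\varphi(0)$. Hence $|H|/T\ge\Phi(-s)-o(1)$.

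(2) By the law of large numbers, $q_{|F_l|}\to1/2$, so the update is nonzero by Lemma~\ref{lem:cov}. Given the initial vectors, the coordinates of the vectors $Y_l(F_l)-Y_l(\emptyset)$ are independent centered normals of variance $1+o(1)$. So the empirical law of $2C^j/\eta_1$ converges to that of a sum of $L$ independent copies of $(g+g')1[g\ge-t']$, with $g,g'$ independent standard normals. Each copy has mean $\varphi(t')$ and variance at most $2$. By Chebyshev's inequality, the sum is nonpositive with probability at most $2/(L\varphi(t')^2)$. \qed

\section{Proof of Theorem~\ref{thm:alg}}

We first discretize the classical drift of a conditioned Brownian motion \cite{follmer}.

\begin{lemma}\label{lem:drift}
For $\kappa,\varepsilon>0$ there are $K$ and bounded, continuous, positive functions $f_t:\R^{t-1}\to\R$, $t\in[K]$, with the following property. If $Z_1,\dots,Z_K$ are independent standard normals and $f_t$ stands for $f_t(Z_1,\dots,Z_{t-1})$, then
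\[
\sum_t\E f_t^2\le-2\ln\Phi(-2\kappa)+\varepsilon,\qquad\E\Big(2\kappa-K^{-1/2}\sum_t(Z_t+f_t)\Big)_+^2\le\varepsilon^2.
\]
\end{lemma}

\begin{proof}
Brownian motion on $[0,1]$ conditioned to end above $2\kappa$ solves $dX_s=u_s\,ds+dB_s$, where $u_s>0$ is the derivative of $x\mapsto\ln\Phi((x-2\kappa)/\sqrt{1-s})$ at $X_s$. This drift is Lipschitz in $x$ on compact time intervals in $[0,1)$, so $u$ is adapted to $B$. We have $B_1+\int_0^1u\ge2\kappa$ almost surely. By Girsanov's theorem, $\frac12\E\int_0^1u^2$ is the relative entropy of the conditioned law, which is $-\ln\Phi(-2\kappa)$.

Consider step processes on uniform grids whose values are bounded continuous functions of the earlier grid increments of $B$. These are dense among square integrable adapted processes. Approximate $u$ in $L^2$ by a positive such process with $K$ steps. Write its value on the $t$th interval as $\sqrt Kf_t$, and the increment of $B$ there as $Z_t/\sqrt K$. Both bounds follow once the approximation is close enough.
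\end{proof}

\emph{Constants.} Let $\mu$ be the mean of the maximum of $b$ independent standard normals, and put $\gamma=2\mu/(e\sqrt\alpha)$. As $L\to\infty$ we have $\mu^2\sim2\ln L$, so
\[
\gamma^2L\longrightarrow\Gamma:=\frac{8\ln2}{e^2\lambda}>2\ln2.
\]
Choose $\kappa,\theta\in(0,1/2)$ with $-2\ln\Phi(-2\kappa)<(1-2\theta)\Gamma$. Next choose $\nu>0$ so small that, for a standard normal $g$,
\[
\nu\le\frac{\kappa\sqrt\theta}{32e^2},\qquad\big(\E(\kappa+\nu g)_-^2\big)^{1/2}<\frac{\nu\sqrt\theta}{16}.
\]
This is possible because the left side of the second inequality is $o(\nu)$. Then choose $0<\varepsilon\le\nu\sqrt\theta/32$ with $-2\ln\Phi(-2\kappa)+\varepsilon<(1-2\theta)\Gamma$. Take $K$ and $f_t$ from Lemma~\ref{lem:drift}, and set $L_t=\lceil\E f_t^2/\gamma^2\rceil$. For large $L$ we have $\sum_tL_t\le(1-\theta)L$ and $\gamma^2L\ge1$. Hence
\begin{equation}\label{eq:left}
L'\ge\theta L,\qquad\sqrt{\alpha/L'}\le\mu/\sqrt\theta.
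\end{equation}

Fix a large $L$ and work in the ideal model. Estimates below hold with probability tending to one as $T\to\infty$, and implied constants may depend on $L$. Write $\|x\|_T=\|x\|/\sqrt T$. By \eqref{eq:fresh}, we may take the filled coordinates of each $\Delta(i)$ to be those of $Y_l(F_l\cup\{i\})-Y_l(F_l)$. The $b$ candidate vectors of a step are then independent $\cN(0,\sigma^2I_T)$ given the past, where
\begin{equation}\label{eq:sigma}
n^{-1/2}\le\sigma=\sigma_{|F_l|}\le e^2n^{-1/2}.
\end{equation}
So the returned vector satisfies $\langle p,\Delta\rangle=\sigma\|p\|M$, where $M$ is a maximum of $b$ standard normals, independent of the past. Its component orthogonal to $p$ is unaffected by the selection.

\emph{Stage 1.} A layer uses $bk\le T/25$ candidates, and the earlier layers protect at most $Ln=T/(\lambda\log_2L)\le T/2$ tasks. So candidates never run out.

Consider a layer $l$ of block $t$. Given the earlier layers, the component of $\sqrt{q_k}\,Y_l(F_l)$ orthogonal to $p$ is standard Gaussian in $p^\perp$, because $1+\sum_{u<k}\sigma_u^2=1/q_k$. Hence the $g_l$ are independent standard Gaussian vectors, and so are $Z_1,\dots,Z_K$. Moreover,
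\[
\sum_{u<k}\sigma_u=(1+o(1))\sqrt n\int_0^{1-e^{-2}}\frac{dx}{1-x}=(2+o(1))\sqrt n,\qquad\sum_{u<k}\sigma_u^2\le e^2.
\]
The component along $p$ therefore has mean $(\gamma+o(1))\sqrt T$ and bounded variance. It follows that
\[
\sqrt{q_k}\,Y_l(F_l)=g_l+(\gamma+o(1))\sqrt T\,p.
\]
Sum over the block, and apply the law of large numbers to the normalization of $p$. Up to an error $o(1)$ in $\|\cdot\|_T$,
\[
\sum_{l\in\text{block }t}\eta_lY_l(F_l)=K^{-1/2}\Big(Z_t+\frac{\gamma\sqrt{L_t}}{(\E f_t^2)^{1/2}}\,f_t(Z_1,\dots,Z_{t-1})\Big),
\]
where $f_t$ acts coordinatewise. The coefficient of $f_t$ is at least one, and $f_t>0$. Let $\tilde v$ be the sum of $\eta_lY_l(F_l)$ over Stage 1. Lemma~\ref{lem:drift} and the law of large numbers give $\|(2\kappa\one-\tilde v)_+\|_T\le\varepsilon+o(1)$.

The true sum $v=\sum\eta_ly_l(F_l)$ over Stage 1 omits the protected coordinates. The sets $F_l$ of Stage 1 are disjoint, so $\|v-\tilde v\|^2=\sum_l\eta_l^2\sum_{j\in F_l}Y_l^j(F_l)^2$. For a fixed set $F$ of size $k$, the variable $q_k\sum_{j\in F}Y_l^j(F)^2$ is $\chi^2_k$. It exceeds $8h(1/\alpha)T$ with probability at most $2^{k/2}e^{-2h(1/\alpha)T}$. This survives a union bound over the at most $e^{h(1/\alpha)T}$ sets, since $k\le T/\alpha\le h(1/\alpha)T$. As $\sum\eta_l^2=e^{-2}\le q_k$ over Stage 1, we get $\|v-\tilde v\|_T^2\le8h(1/\alpha)$. For large $L$, therefore,
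\begin{equation}\label{eq:stage1}
\|(2\kappa\one-v)_+\|_T\le2\varepsilon.
\end{equation}

\emph{Stage 2: deficits and candidates.} The initial values of the remaining layers contribute $\nu Z$, with $Z$ standard Gaussian. So
\[
D=(\kappa\one-v-\nu Z)_+\le(2\kappa\one-v)_++(\kappa\one+\nu Z)_-,
\]
and by \eqref{eq:stage1} and the choice of constants,
\begin{equation}\label{eq:deficit}
\|D\|_T\le\nu\sqrt\theta/8.
\end{equation}
If $D_j>0$, then $2\kappa-v_j>\kappa/2$ or $\nu Z^j<-\kappa/2$. The fraction of such tasks is at most $4(4\varepsilon^2+\nu^2)/\kappa^2+o(1)<1/25$.

For a fixed $F$ with $|F|\le k$, the coordinates of $Y_l(F)$ are independent, and each is at most $-1$ with probability at least $\Phi(-1)>0.15$. By Hoeffding's inequality, at least $T/10$ of them are, except with probability $e^{-T/200}$. For large $L$ we have $h(1/\alpha)<1/400$, so this holds for all such $F$ and all $l$. Removing the earlier candidates and the tasks with a deficit leaves at least $T/50\ge b$ eligible tasks at every step.

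\emph{Stage 2: the vector $x$ bounds the gains.} At the start of Stage 2, the sum $\sum_l\eta_ly_l^j(F_l)$ is at least $\kappa-D_j$. A step that protects $i$ changes this sum by $\eta\Delta^j$ for $j\in A\setminus\{i\}$, and by zero for $j\notin A$. For $j=i$ the change is at least $\eta$, by eligibility. All $O(T)$ candidate vectors satisfy
\begin{equation}\label{eq:sup}
\|\Delta\|_\infty\le\sigma\ln T\le1,
\end{equation}
so the change for $i$ is at least $\eta\Delta^i$. A task with $D_j>0$ is always in $A$, so $x_j$ is charged exactly $D_j$ in total. At the end, therefore,
\[
C^j=q_k\sum_l\eta_ly_l^j(F_l)\ge q_kx_j.
\]
It remains to show that $x$ stays positive.

\emph{Stage 2: the barrier.} Let $\Psi(x)=T^{-1}\sum_j(\kappa/x_j)^4$, which starts at $1$. Stop the process when $x>0$ or $\Psi\le2$ first fails. Before that time, $\min_jx_j\ge\kappa(2T)^{-1/4}$, and $p$ is the restriction of $-\nabla\Psi$ to $A$. Put $w_j=p_j/x_j$. By Cauchy--Schwarz and the bound on $\min_jx_j$,
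\[
\|w\|_1\le2^{1/4}\sqrt T\,\|p\|/\kappa,\qquad\|w\|\le(2T)^{1/4}\|p\|/\kappa,\qquad\|p\|\le\|p\|_1\le8(2T)^{1/4}/\kappa.
\]
By Bernstein's inequality and a union bound, all candidate vectors also satisfy
\[
\sum_jw_j(\Delta^j)^2\le\sigma^2\big(\|w\|_1+\|w\|\ln^2T\big).
\]
Let $\delta$ be the change of $x$ in one step. By \eqref{eq:deficit} and \eqref{eq:sup}, $\|\delta\|_\infty=O(T^{-1/2}\ln T)=o(\min_jx_j)$. So $x+\delta>0$, and Taylor's formula gives
\[
\Psi(x+\delta)-\Psi(x)\le-\langle p,\delta\rangle+3\sum_jw_j\delta_j^2.
\]
Now use $\delta_j^2\le2\eta^2(\Delta^j)^2+2D_j^2/N^2$, together with $\|D\|^2/N^2=O(\sigma^2)$ and $6\cdot2^{1/4}<8$. For large $T$ we obtain
\[
\Psi(x+\delta)-\Psi(x)\le\eta\sigma\|p\|\Big(-M+\frac{\|D\|}{N\eta\sigma}+\frac{8\eta\sigma\sqrt T}{\kappa}\Big).
\]
By \eqref{eq:left}, \eqref{eq:sigma}, \eqref{eq:deficit} and $k\ge n/2$,
\[
\frac{\|D\|}{N\eta\sigma}\le\frac{2\|D\|_T}{\nu}\sqrt{\frac\alpha{L'}}\le\frac\mu4,\qquad\frac{8\eta\sigma\sqrt T}\kappa\le\frac{8e^2\nu}\kappa\sqrt{\frac\alpha{L'}}\le\frac\mu4.
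\]
So each step raises $\Psi$ by at most $\omega(\mu/2-M)$. Here $\omega=\eta\sigma\|p\|$ is determined by the past, and $\omega\le c_1T^{-1/4}$ for a constant $c_1$.

Since $\E(\mu/2-M)<0$, there is $s_0>0$ with $\E e^{s(\mu/2-M)}\le1$ for $0\le s\le s_0$. Let $\Sigma$ be the running sum of $\omega(\mu/2-M)$ up to the stopping time. Then $\exp(s_0T^{1/4}\Sigma/c_1)$ is a nonnegative supermartingale that starts at one. By the maximal inequality, $\Sigma$ ever exceeds $1$ with probability at most $\exp(-s_0T^{1/4}/c_1)\to0$. Outside this event, $\Psi\le1+\Sigma\le2$ and $x>0$ at every step. Hence $C^j>0$ for every $j$.

Every layer ends with $|F_l|=k$, so $\|U_l\Pi_l(F_l)\|^2=e^{-2}+o(1)$ by Lemma~\ref{lem:cov}. Each layer computes $bk+1\le T$ projected gradients, and the remaining work is polynomial in $T$, $m$ and $d$. \qed

\end{document}
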